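# When Is a Finite Battery Enough? Undecidability and No General Finite-Letter Capacity Formula for Discrete Energy Harvesting Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an unlimited battery, an energy harvesting transmitter attains the capacity under an average cost constraint. A comparable formula for a finite battery has been sought since 2010. We show that no finite-letter formula covers all discrete memoryless channels, even for suitable fixed alphabets, a fixed cost function and constant energy arrivals. This follows from an exact characterization. Let one unit of energy arrive per channel use, let the costs be rational, and let the transition probabilities be rational polynomials in a parameter $\theta\in[0,1]$. The sets of $\theta$ on which a battery of one unit attains the unlimited-battery capacity are precisely the effectively closed subsets of $[0,1]$. In particular, there is one family of channels for which two units of storage always suffice, while it is undecidable whether one unit does. We then rule out a general finite-letter formula under every nonzero, finitely supported i.i.d. arrival law, when the battery is smaller than half the spacing of the arrival values and zero. The channels are specially constructed and have large alphabets. The results assume no feedback and do not cover the scalar Gaussian channel.

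## I. Introduction

Ozel and Ulukus [1] introduced a channel model in which the energy for each code symbol must be harvested before it is spent. For the Gaussian channel, they proved that this causality constraint costs nothing: the capacity is the classical one, with power equal to the mean recharge rate. Their save-and-transmit argument applies equally to discrete memoryless channels. It assumes a battery so large that it never overflows.

Two questions follow. What replaces the classical formula when the battery is finite? When is a given battery large enough for that formula to remain exact? There is reason to expect tractable answers. The channel is memoryless, the only state is one bounded counter, and the transmitter can reset the counter by staying silent. We show that, for general discrete channels, the first question has no finite-letter answer and the second has no algorithmic answer.

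First, we take the simplest recharge process, one unit of energy per channel use, and a battery that holds one unit. For polynomial one-parameter families of channels, we determine exactly which sets of parameters can be the set on which this battery causes no loss. They are the sets whose complement is a union of rational open intervals listed by an algorithm. Examples include $\{0,1,1/2,1/3,\ldots\}$, Cantor sets of positive measure, and sets that encode the halting problem.

The proof has three parts. We build channels for which the absence of loss is equivalent to the existence of certain *balanced* input distributions. We then show that balancing the paths of a finite graph can express any effectively closed condition. Finally, we make the battery simulate the graph. This last step is the main difficulty, since a battery checks only sums of costs and cannot directly prescribe which symbol follows which. Our *save-and-spend* scheme stores the current vertex in the time at which the battery is emptied.

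Second, we treat random arrivals known causally to the transmitter alone. For every nonzero arrival law with finite support and every sufficiently small positive battery, we again rule out a general finite-letter formula.

These results leave open the capacity of any particular small channel, and of the scalar Gaussian channel. They do not exclude expressions with a limit over block lengths or with auxiliary variables of unbounded cardinality.

### A. Relevant Literature

The unlimited-battery theorem is due to [1], [2]. For the noiseless binary channel with a unit battery, Tutuncuoglu *et al.* [3] express the capacity through a timing channel and an auxiliary variable, and Shemuel *et al.* [4] compute it by convex optimization. Mao and Hassibi [5] study the general discrete model used here, describe its capacity as open, and derive computable bounds. Shaviv *et al.* [6] give multi-letter formulas and a constant-gap approximation for the Gaussian channel. Jog and Anantharam [7] treat constant arrivals, and we use their recharging argument in (3).

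The closest negative results concern channels with internal memory. Elkouss and Pérez-García [8] place a probabilistic automaton inside a finite-state channel and prove that its capacity cannot be approximated. Agarwal [9] and Boche *et al.* [10] exclude classes of finite-letter formulas for channels with memory, and Majumdar [11] studies undecidability of exact feedback capacity. In our setting the channel has no memory in which to place an automaton. Moreover, with constant arrivals the capacity can be computed to any precision, so an inapproximability argument cannot work.

The problem of formalizing single-letter characterizations was raised by Körner [12]. Definability in o-minimal structures has been applied to one-bit MIMO capacity in [13]. Fijalkow *et al.* [14] prove that exactly matching a prescribed output law is undecidable for labelled Markov decision processes, a problem similar in spirit to our balancing condition. The representation of polynomials by nonnegative matrices in Section V is classical [15], and the random signs used there are the usual parity method of secret sharing.

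## II. Memoryless Channel with a Finite Battery

Let $W$ be a memoryless channel with finite alphabets $\mathcal X$ and $\mathcal Y$, and write $W_x$ for the output law of input $x$. This input uses $c(x)\ge0$ units of energy, and some input has cost zero. The arrivals $E_i$ are i.i.d. with mean $P$. The battery has size $B$, starts at $S_0=0$, and obeys

$$c(X_i)\le S_{i-1}+E_i,\qquad S_i=\min\{S_{i-1}+E_i-c(X_i),\,B\}.\tag{1}$$

As in [1], energy can be used as soon as it arrives. The input $X_i$ is a function of the message and $E_1,\ldots,E_i$. The receiver sees only the channel outputs, and there is no feedback. We write $C_B(W)$ for the capacity in bits, and put

$$C_\infty(W)=\max_{\mathbb E c(X)\le P}I(X;Y).\tag{2}$$

This is the unlimited-battery capacity. The usual converse gives $C_B\le C_\infty$.

A *polynomial family* $(W_\theta)_{\theta\in[0,1]}$ has fixed alphabets and costs, and transition probabilities that are polynomials in $\theta$ with rational coefficients. A set $K\subseteq[0,1]$ is *effectively closed* if it is obtained from $[0,1]$ by removing a recursively enumerable collection of open intervals with rational endpoints.

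For fixed alphabets, we say that a function of $W$ has a *finite-letter formula* if its graph is defined by a first-order formula over the reals using $+$, $\times$, $\exp$, $<$ and real constants. This notion is broad. It includes all finite nestings of maxima and minima of entropy expressions, with any fixed number of channel uses, auxiliary variables of bounded cardinality, and Markov, cost or information constraints. It also allows stationary laws and eigenvalues of finite matrices. Formula (2) is an example.

We use two published theorems. Here $\mathbb N$ includes zero.

- **Davis–Putnam–Robinson–Matiyasevich [16].** For every recursively enumerable $\mathcal R\subseteq\mathbb N^2$ there is an integer polynomial $\Phi(n_1,\ldots,n_\nu)$ such that $(n_1,n_2)\in\mathcal R$ if and only if $\Phi(n)=0$ for some $n_3,\ldots,n_\nu\in\mathbb N$.
- **Wilkie [17].** Every subset of $\mathbb R$ defined by a first-order formula of the above kind is a finite union of points and intervals.

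## III. The Capacity

Until Section VII, we take $E_i=1$ and $B$ a positive integer. Let $I_m$ be the maximum of $I(X^m;Y^m)$ over laws on the words that can be sent from a full battery. Then

$$\frac{I_m}{m+B}\le C_B\le\frac{I_m}{m}.\tag{3}$$

For the lower bound, precede each block by $B$ zero-cost inputs, which fill the battery, and code over blocks. For the upper bound, cut a codeword into windows of length $m$. Each window is feasible from a full battery, and mutual information is subadditive over the windows of a memoryless channel.

Thus the capacity can be approximated to any precision. Our main theorem says that this is the only restriction on the set where the battery is sufficient.

**Theorem 1.** *Let $E_i=1$. A set $K\subseteq[0,1]$ is effectively closed if and only if there is a polynomial family with rational costs such that*

$$K=\{\theta:\ C_1(W_\theta)=C_\infty(W_\theta)\}.\tag{4}$$

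*The family can be chosen so that its costs lie in $[0,2]$, all its transition probabilities are positive, and $C_2(W_\theta)=C_\infty(W_\theta)$ for every $\theta$.*

One direction follows from (3). A parameter lies outside the set in (4) exactly when $I_m/m<C_\infty$ for some $m$. Both sides are maxima of computable continuous functions over fixed rational polytopes, so they are computable functions of $\theta$. We can therefore enumerate rational intervals that cover exactly the complement. The other direction occupies Sections IV–VI. We first record two consequences.

**Corollary 1.** *There are finite alphabets and a rational cost function for which $W\mapsto C_1(W)$, with $E_i=1$, has no finite-letter formula.*

*Proof.* Apply Theorem 1 to $K=\{0\}\cup\{1/m:m\ge1\}$. A finite-letter formula for $C_1$, together with (2), would define $K$. This contradicts Wilkie's theorem. ∎

If $K$ is instead an effectively closed Cantor set of positive measure, the same argument excludes a formula on every open parameter interval that meets $K$.

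**Corollary 2.** *With $E_i=1$, there is one polynomial family with rational costs, satisfying $C_2=C_\infty$ throughout, for which no algorithm decides from an integer $m\ge2$ whether $C_1(W_{1/m})=C_\infty(W_{1/m})$.*

*Proof.* Number the Turing machines from $2$. Remove $(1/(m+1),1/(m-1))$ from $[0,1]$ whenever machine $m$ halts. The remaining set is effectively closed, and contains $1/m$ exactly when machine $m$ does not halt. ∎

In the model of [6], arrivals must be stored before they are used. For $E_i=1$, that model with battery $B+1$ is equivalent to (1) with battery $B$. The statements above therefore hold there as well, with the battery sizes increased by one.

## IV. The Balanced Signaling Scheme

A *symbol system* consists of a positive integer $N$ and a finite set $\mathcal L$. Each symbol $\ell\in\mathcal L$ has

- a *tag* $t(\ell)$ in a finite set $\mathcal T$;
- a *label* $v(\ell)\in\mathbb R^d$;
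- an integer *gain* $g(\ell)\in[-N,N]$.

We require that some symbol has gain $N$. The gain will be the net change in the battery, measured in units of $1/N$.

A word $\ell_1\cdots\ell_m$ is *$B$-lossless* if there are integer levels $s_0,\ldots,s_m\in[0,BN]$ with $s_i=s_{i-1}+g(\ell_i)$. A random word is *balanced* if

$$\mathbb E\Big[\bigotimes_{i\in\mathcal I}v(\ell_i)\Big]=0\qquad\text{for every nonempty }\mathcal I\subseteq\{1,\ldots,m\}.\tag{5}$$

The system is *$B$-balanceable* if every finite word of tags is carried by some balanced random $B$-lossless word. Multiplying all labels by a positive constant does not affect (5), so we assume that their coordinates lie in $[-1/2,1/2]$.

We now attach a channel to the system. For a label $v$, define a law on $\{1,\ldots,d\}\times\{\pm1\}$ by

$$\Pi_v(j,b)=\frac{1+bv_j}{2d}.$$

An input is a triple $x=(\ell,\epsilon,z)$ with $\epsilon\in\{\pm1\}^{\mathcal L}$ and $z\in\{0,1\}^{2N}$. We write $g(x)=g(\ell)$ and set $c(x)=1-g(x)/N$. The output has the following conditionally independent components.

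1. A tag, which is $t(\ell)$ with probability $1/2$ and is otherwise drawn uniformly from $\mathcal T$.
2. A sample from $\Pi_{v(\ell)}$.
3. One sample for each $\ell'\in\mathcal L$, drawn from $\Pi_{\epsilon_{\ell'}v(\ell')}$ if $\ell'\ne\ell$, and from $\Pi_0$ if $\ell'=\ell$.
4. A string of $2N$ bits. The first $N-g(\ell)$ are the corresponding bits of $z$, each flipped with probability $1/4$. The rest are fair coins.

All transition probabilities are positive, and they are rational polynomials in the label coordinates.

Let $Q$ be the uniform output law, and let $\lambda\in(0,1)$ be the capacity of the binary symmetric channel with crossover probability $1/4$. Since $D(\Pi_v\|\Pi_0)=D(\Pi_{-v}\|\Pi_0)$, components 2 and 3 together contribute $\sum_{\ell'}D(\Pi_{v(\ell')}\|\Pi_0)$ to $D(W_x\|Q)$, whatever the input. Component 1 contributes a constant, and component 4 contributes $\lambda(N-g(x))$. Hence

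$$D(W_x\|Q)=C^*-\lambda g(x)\tag{6}$$

for a number $C^*$ that does not depend on $x$.

**Theorem 2.** *For this channel and $E_i=1$, we have $C_B\le C_\infty\le C^*$. Moreover, $C_B=C^*$ if and only if the symbol system is $B$-balanceable.*

*Proof.* The constraint $\mathbb Ec(X)\le1$ means $\mathbb Eg(X)\ge0$. Since $I(X;Y)\le\mathbb E D(W_X\|Q)$, (6) gives $C_\infty\le C^*$.

We next determine when $Y^m$ is uniform. The noise in component 1 has an invertible doubly stochastic matrix, so for this purpose we may replace that component by the true tag. The probability of a tag word $\tau$ together with samples $(j_i,b_i)_{i\le m}$ of component 2 is

$$(2d)^{-m}\sum_{\mathcal I\subseteq\{1,\ldots,m\}}\Big(\prod_{i\in\mathcal I}b_i\Big)\,\mathbb E\Big[\mathbf 1\{\text{tags}=\tau\}\prod_{i\in\mathcal I}v_{j_i}(\ell_i)\Big].$$

The functions $\prod_{i\in\mathcal I}b_i$ are linearly independent. Thus components 1 and 2 are jointly uniform exactly when the tag word is uniform and, given each tag word, the symbols are balanced. If the $\epsilon_i$ and $z_i$ are also chosen uniformly and independently of everything else, the whole output is uniform.

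For any input law, (6) gives

$$I(X^n;Y^n)=nC^*-\lambda\,\mathbb E\sum_{i=1}^n g(X_i)-D(P_{Y^n}\|Q^n).\tag{7}$$

Suppose that the system is $B$-balanceable. For each $m$, we obtain a law on inputs with $B$-lossless symbol words and uniform output. These words have total gain at most $BN$, and can be sent from a full battery. Therefore $I_m\ge mC^*-\lambda BN$, and (3) gives $C_B=C^*$.

Conversely, consider any code. In units of $1/N$, its total gain equals the final battery level plus the total overflow. Every overflow is at least one such unit. If $V_n$ counts the channel uses with an overflow, then (7) gives

$$I(X^n;Y^n)\le nC^*-\lambda\,\mathbb EV_n-D(P_{Y^n}\|Q^n).\tag{8}$$

If $C_B=C^*$, Fano's inequality provides codes of lengths $n\to\infty$ for which both subtracted terms are $o(n)$.

Fix $m$ and take $\lfloor n/m\rfloor$ disjoint windows of length $m$. Divergence from a product law is superadditive over windows. We can therefore choose one window in each code so that both its overflow probability and its output divergence from $Q^m$ tend to zero. A subsequence of the input laws on these windows converges. The limit is supported on inputs with $B$-lossless symbol words and has uniform output. Conditioning it on each tag word proves that the system is $B$-balanceable. ∎

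## V. The Counting Graph

A *labelled graph* is a finite directed multigraph with distinct start and end vertices. Each edge has a tag in a finite set $\Sigma$ and a label in $\mathbb R^d$. The graph is *balanceable* if, for every nonempty word $w$ over $\Sigma$, there is a random path from start to end whose tags spell $w$ and whose labels satisfy (5).

**Theorem 3.** *For every effectively closed $K\subseteq[0,1]$ there is a labelled graph that is balanceable exactly when $\theta\in K$. Only its labels depend on $\theta$, and they are rational polynomials in $\theta$.*

*Proof.* We first describe $K$ by polynomial inequalities. Let $\mathcal R$ be the set of $(n_1,n_2)\in\mathbb N^2$, with $n_2\ge1$, for which the interval $\{\theta:|n_2\theta-n_1|<1\}$ lies inside one of the removed intervals. This set is recursively enumerable, and its intervals cover $[0,1]\setminus K$. Take a polynomial $\Phi$ for $\mathcal R$ as in Section II, and put

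$$F(n,\theta)=(n_2\theta-n_1)^2-1+\Phi(n)^2.$$

Then $F(n,\theta)<0$ exactly when $\Phi(n)=0$ and $|n_2\theta-n_1|<1$. Also $\Phi(0)\ne0$. Hence

$$\theta\in K\iff F(n,\theta)\ge0\ \text{ for all }n\in\mathbb N^\nu\setminus\{0\}.\tag{9}$$

Next we express $F$ through nonnegative matrices. For a sufficiently large $q$, write

$$F(n,\theta)=\sum_{j\in\{0,\ldots,q\}^\nu}\phi_j(\theta)\prod_{a=1}^\nu\binom{n_a}{j_a}.$$

Let $\Sigma=\{1,\ldots,\nu\}$ and $\mathcal S=\{0,\ldots,q\}^\nu\times\{+,-\}$. Let $f_s$, $s\in\mathcal S$, be the standard basis row vectors. For $a\in\Sigma$, define $J_a$ by

$$f_{(j,\pm)}J_a=f_{(j,\pm)}+f_{(j-1_a,\pm)},$$

where $1_a$ is the $a$th unit vector and the second term is omitted if $j_a=0$. Choose an integer $\Lambda\ge\max_{j,\theta}|\phi_j(\theta)|$, and define a nonnegative row vector by $\alpha(j,+)=\Lambda+\phi_j(\theta)$ and $\alpha(j,-)=\Lambda$.

For $w=a_1\cdots a_m$, let $J_w=J_{a_1}\cdots J_{a_m}$, and let $n(w)$ be the vector of letter counts. With $s_\pm=(0,\pm)$, the binomial theorem gives

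$$(\alpha J_w)(s_+)-(\alpha J_w)(s_-)=F(n(w),\theta).$$

Put $\mathcal Z=\{f_s:s\ne s_-\}\cup\{f_{s_+}+f_{s_-}\}$. The cone generated by $\mathcal Z$ consists of the nonnegative vectors $z$ with $z(s_+)\ge z(s_-)$. Thus

$$F(n(w),\theta)\ge0\iff\alpha J_w\in\operatorname{cone}\mathcal Z.\tag{10}$$

Adjoin one more basis vector $f_*$, called the blank. Form a graph $G_0$ with initial vertices $\mathsf I,\mathsf L$ and final vertices $\mathsf R,\mathsf O$. For each tag $a\in\Sigma$, it has the following edges, where $s$ ranges over $\mathcal S$ and $z$ over $\mathcal Z$.

| Edge | Label |
|---|---|
| $\mathsf L\to\mathsf L$ and $\mathsf R\to\mathsf R$ | $f_*$ |
| $\mathsf I\to\mathsf R$ | $\alpha J_a$ |
| $\mathsf L\to\mathsf P_s$ | $f_s$ |
| $\mathsf P_s\to\mathsf R$ | $f_sJ_a-f_*$ |
| $\mathsf L\to\mathsf P'_s$ | $f_*-f_s$ |
| $\mathsf P'_s\to\mathsf R$ | $f_sJ_a$ |
| $\mathsf L\to\mathsf O$ | $-z$ |

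Consider the tensor product of the labels along an initial-to-final path with tags $w$. It has one of four forms, with blanks in all positions not mentioned:

1. $\alpha J_{a_1}$ in position $1$;
2. $f_s\otimes(f_sJ_{a_{i+1}}-f_*)$ in positions $i,i+1$;
3. $(f_*-f_s)\otimes f_sJ_{a_{i+1}}$ in positions $i,i+1$;
4. $-z$ in position $m$.

Give these tensors nonnegative coefficients $\mu$, $x_i(s)$, $x'_i(s)$ and $y(z)$, respectively. We determine when their sum vanishes.

The component that is nonblank exactly in positions $i,i+1$ is

$$\sum_s\big(x_i(s)-x'_i(s)\big)\,f_s\otimes f_sJ_{a_{i+1}}.$$

Every row of $J_{a_{i+1}}$ is nonzero, so this vanishes exactly when $x_i=x_i'$. All remaining components have one nonblank position. Taken from left to right, they vanish exactly when

$$x_i=\mu\,\alpha J_{a_1}\cdots J_{a_i}\quad(1\le i<m),\qquad \sum_z y(z)z=\mu\,\alpha J_w.$$

If $\mu=0$, all coefficients are zero. By (10), some probability law on the paths therefore has zero mean for the full tensor product if and only if $F(n(w),\theta)\ge0$.

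It remains to cancel the products over proper subsets of positions. Replace each vertex $u$ by $(u,+1)$ and $(u,-1)$. Replace an edge $u\to u'$ of label $v$ by the four edges $(u,\sigma)\to(u',\sigma')$, with the same tag and with label $\sigma\sigma'v$. Require sign $+1$ at initial and final vertices.

The full tensor product of a path is unchanged, so a balanced law still requires $F(n(w),\theta)\ge0$. If this inequality holds, draw a path of $G_0$ from the law just found, and draw its $m-1$ intermediate signs independently and uniformly. For a nonempty proper subset $\mathcal I$, there is an $i$ such that exactly one of $i,i+1$ belongs to $\mathcal I$. The $i$th intermediate sign then occurs exactly once in the product over $\mathcal I$, so that product has mean zero. The random path is balanced.

Finally, add a start vertex with copies of the edges leaving the initial vertices. Then add an end vertex with copies of all edges entering the final vertices. This preserves the tagged and labelled paths of positive length, and (9) completes the proof. ∎

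## VI. The Save-and-Spend Scheme

**Theorem 4.** *For every labelled graph $G$ there is a symbol system that is $2$-balanceable, and that is $1$-balanceable if and only if $G$ is balanceable. The symbols, tags and gains do not depend on the labels of $G$. Each symbol label is either zero or the label of a fixed edge of $G$.*

The transmitter will save energy during a group of cheap symbols, called a *tile*, and spend it on one expensive symbol, called a *drop*. On specially formed tag words, the positions of the drops trace a path of $G$. Balanceability concerns all tag words, so we also need tiles that handle every departure from the special form.

### A. Construction of the Symbols

Number the vertices of $G$ as $1,\ldots,k$, with start vertex $2$ and end vertex $1$. By adding isolated vertices, assume $k\ge50$. The tags are

- a separator $\#$ and two brackets $\triangleright,\triangleleft$;
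- eight *tail tags* $b_1,\ldots,b_4,b'_1,\ldots,b'_4$;
- vertex tags $u_1,\ldots,u_k$;
- the letters of $\Sigma$.

The *skeleton* of a nonempty word $w=a_1\cdots a_m$ is

$$b_1b_2b_3b_4\ \triangleright\ (u_1\cdots u_k\,a_1)\cdots(u_1\cdots u_k\,a_m)\ \triangleleft\ b'_4b'_3b'_2b'_1.$$

The parenthesized parts are its *rounds*. The *frame* $U(w)$ is obtained by writing each tag of the skeleton twice in succession.

Let $H$ be the directed graph whose edges are the pairs of consecutive tags in skeletons. It has no loops and no pairs of opposite edges, and its underlying undirected graph has no triangles.

A tile is a multiset of tags with a *type* in $\{0,1,2\}$. We use the following tiles.

- **(T1), type 0:** a single tag other than $\#$.
- **(T2), type 0:** any multiset of $2$, $4$ or $6$ tags other than $\#$ that cannot be obtained by doubling $1$, $2$ or $3$ consecutive tags of a skeleton.
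- **(T3), type 0:** any multiset of at most $9$ tags containing both $\#$ and a tag that is neither $\#$ nor a tail tag. Also, any multiset of at most $100$ tags containing $\#$ at least twice.
- **(T4), type 1:** the *entry tile* $\{\triangleright,\triangleright,u_1,u_1\}$ and the *exit tile* $\{\triangleleft\}$.
- **(T5), type 2:** for each edge $e:s\to s'$ of $G$ with tag $a$, an *edge tile*. It consists of one copy of $u_s$ and two copies of each entry of the list $u_{s+1},\ldots,u_k,a,u_1,\ldots,u_{s'-1}$.

Every member of every tile, counted with multiplicity, is a separate symbol. In the tile of an edge $e$, one copy of $a$ carries the label of $e$. All other labels are zero.

For every tag we add a *long drop* of gain $-N$. For every tag except $\#$ we also add a *short drop* of gain $-(N-2)$. Drops have label zero.

**Lemma 1.** *For all sufficiently large $N$, the tile symbols can be given positive integer gains such that each tile of type $j$ has total gain $N-j$, and every multiset of tile symbols with total gain in $[N-4,N]$ is exactly one tile.*

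*Proof.* Let $1/\eta$ be twice the largest tile size. Consider real weights $\gamma_\ell>\eta$ that sum to one on each tile. They form a nonempty open subset of an affine space.

For nonnegative integer multiplicities $m_\ell$, the function $\sum_\ell m_\ell\gamma_\ell$ is identically one on this set only if $m_\ell$ is constant on each tile and these constants sum to one. In that case the multiset is a single tile.

Only finitely many multisets have size at most $2/\eta$, and all larger ones have weight above two. We can therefore fix $\gamma$ and $\delta>0$ so that every multiset other than a tile has weight outside $(1-\delta,1+\delta)$.

Choose integers $g(\ell)=N\gamma_\ell+O(1)$ with the prescribed tile sums. The ratios $g(\ell)/(N\gamma_\ell)$ tend to one uniformly, which proves the claim for large $N$. ∎

Fix such an $N>4$. In a $1$-lossless word, the level is at least $N-2$ before a drop and at most $2$ after it. By Lemma 1, **the symbols between consecutive drops form exactly one tile**, in some order. Also, any $N+1$ consecutive symbols include a drop.

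### B. From the Battery to the Graph

Suppose that the system is $1$-balanceable, and fix a nonempty word $w=a_1\cdots a_m$. Consider a long repetition of $U(w)\#$. Select an occurrence of $\#U(w)\#$ with more than $N$ positions on each side, and number its positions $0,1,\ldots,2L+1$. We show that every $1$-lossless word with these tags determines a path of $G$.

Both selected separators are drops. Otherwise one of them would lie in a tile, necessarily of kind (T3). This is impossible, because successive separators are more than $100$ positions apart and the eight tags on either side of a separator are tail tags.

The drops at $0$ and $2L+1$ have opposite parity, so some tile between them has even size. The first such tile starts at an odd position. Its tags are thus obtained by doubling consecutive tags of the skeleton, which excludes (T2). It contains no separator, which excludes (T3). Single tags, the exit tile and edge tiles have odd size. It must therefore be the entry tile, at positions $9,\ldots,12$.

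The earlier tiles in this frame have odd size and contain only tail tags, so they are of kind (T1). The level before the drop at position $8$ is therefore $N$, and the level after it is $0$ or $2$. The entry tile has gain $N-1$, so that level is $0$. The drop at position $13$ starts from $N-1$, must be short, and leaves level $1$. It lies on the first copy of $u_2$ in round $1$.

Now suppose that a drop on the first copy of $u_s$ in round $i$ leaves level $1$. The next tile cannot have type $0$, since it would overflow. It contains $u_s$ and no $\triangleright$, so it is the tile of some edge $e_i$.

An edge tile has odd size, exactly two tags from $\Sigma$, and no $\triangleleft$. This tile therefore covers both copies of $a_i$, stops before the next letter or bracket, and ends at the end of a doubled pair. Its only tag of odd multiplicity is then $u_s$. Hence $e_i$ leaves $s$ and has tag $a_i$.

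Let $s'$ be the head of $e_i$. If $i<m$, the size of the tile places the next drop on the first copy of $u_{s'}$ in round $i+1$. This drop starts from level $N-1$, so it again leaves level $1$. If $i=m$, the tile must end with the two copies of $a_m$, so $s'=1$.

By induction, $e_1\cdots e_m$ is a path from $2$ to $1$ with tags $w$. The label of $e_i$ is the sum of the symbol labels at the two positions of $a_i$ in round $i$. These pairs of positions are disjoint. By multilinearity, a balanced random word gives a balanced random path. Thus $G$ is balanceable.

### C. From the Graph to the Battery

Suppose that $G$ is balanceable, and let $\tau$ be any tag word. Restriction to a window preserves both losslessness and balance. It is therefore enough to treat $b_1b_1\#\,\tau\,\#b_1b_1$. Write $t_i$ for its tags.

Group the separators into *clusters*, placing successive separators in the same cluster when their distance is at most $20$. We choose one long drop on each side of each cluster, as follows.

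- If the last separator of a cluster is at $r$, the default position of the following drop is $r+2$. We allow $r+5$ instead if $t_{r+3}$ is not a tail tag.
- If the first separator is at $r'$, the default position of the preceding drop is $r'-2$. We allow $r'-5$ instead if $t_{r'-3}$ is not a tail tag.

At the two ends of the word we use the defaults. Each chosen drop will take the level from $N$ to $0$.

**Crossing a cluster.** We show that this is possible for all allowed choices on its two sides.

If the cluster is a single separator and both choices are defaults, put a long drop on the separator and (T1) tiles on its two neighbors. If either choice is not the default, at most nine positions lie between the chosen drops, and they form a tile of kind (T3).

If the cluster has separators $r_1<\cdots<r_j$ with $j\ge2$, put long drops at $r_{3i}$ for $3\le3i\le j-2$. Each stretch between consecutive drops contains between two and four separators and has at most $100$ positions. It is a tile of kind (T3).

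**Crossing a gap.** Let $r$ end one cluster and $r'$ begin the next, so that $r'-r>20$. Two long drops in the gap at even distance can be joined by alternating (T1) tiles and long drops. We call this *plain filling*. There are four cases.

1. If $r'-r$ is even, use the default drops and plain filling.

2. If $r'-r$ is odd and a nondefault choice is allowed, make exactly one such choice and use plain filling.

In the remaining cases, $r'-r$ is odd and both $t_{r+3}$ and $t_{r'-3}$ are tail tags. Use the default drops, and divide the positions $r+3,\ldots,r'-3$ into $q\ge8$ consecutive pairs.

3. If one, two or three consecutive pairs form a tile of kind (T2), use that tile between long drops. It has even size, so plain filling works on both sides.

4. Otherwise the tags in these positions are $h_1h_1h_2h_2\cdots h_qh_q$, and any two or three consecutive $h_i$ form a directed path of $H$ in some order.

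We complete case 4. Since $H$ has no undirected triangles, $h_{i+1}$ must be the middle vertex of the path formed by $h_i,h_{i+1},h_{i+2}$. Since $H$ has no opposite edges, these paths all run in the same direction. Thus $h_1\cdots h_q$, or its reverse, is a directed walk in $H$.

This walk has more than four vertices and has tail tags at both ends. It must start among the $b_i$ and end among the $b'_i$. It is therefore the skeleton of some nonempty word $w$, possibly with shortened tails.

Suppose first that the walk runs forward. Draw a balanced path of $G$ with tags $w$. Place the entry tile, the edge tiles of this path, and the exit tile, separated by short drops as in Section VI-B. The last short drop lies on the first $\triangleleft$, and the exit tile lies on the second. In each round, put the edge label on the first copy of the letter. Including the final long drop, the levels at tile boundaries are

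$$0,\ N-1,\ 1,\ N-1,\ 1,\ \ldots,\ N-1,\ 1,\ N,\ 0.$$

The stretch from the entry tile through the exit tile consists of whole pairs, so plain filling completes the gap. If the walk runs backward, use the mirror image of this arrangement. The entry and exit tiles have equal total gain, so the boundary levels are the same.

Use independent paths in different gaps. Gains within a tile are positive, so the resulting word is $1$-lossless. Its labels vanish except at fixed positions, where they are the labels of independent balanced paths. The word is therefore balanced, and the system is $1$-balanceable.

**A battery of two units.** Now make no assumption on $G$. All the constructions above, except case 4, use only type-0 tiles and long drops. With range $[0,2N]$, they can be run from a base level of either $0$ or $N$.

In case 4, place one extra symbol immediately after the left drop. Use a (T1) symbol if the base level is $0$, and a long drop if it is $N$. This switches the base level and leaves an even distance, so plain filling completes the gap. All labels are zero. Hence the system is $2$-balanceable, which completes the proof of Theorem 4. ∎

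*Proof of Theorem 1.* Given an effectively closed $K$, apply Theorem 3 and then Theorem 4. Multiply the labels by one small positive rational constant, so that their coordinates lie in $[-1/2,1/2]$ for all $\theta\in[0,1]$. Section IV gives a polynomial family with positive transition probabilities and rational costs in $[0,2]$. By Theorem 2, $C_2=C_\infty=C^*$ for every $\theta$, and $C_1=C^*$ exactly when $\theta\in K$. ∎

## VII. Random Energy Arrivals

We now let $E_i$ take the values $0\le e_1<\cdots<e_r$ with positive probabilities $\pi_1,\ldots,\pi_r$, where $e_r>0$. Let $\Delta$ be the smallest distance between distinct points of $\{0,e_1,\ldots,e_r\}$. Bernoulli arrivals are a special case.

**Theorem 5.** *In model (1), fix such an i.i.d. arrival law and a real battery size $0<B<\Delta/2$. For every effectively closed $K\subseteq[0,1]$ there are a polynomial family $\widetilde W_\theta$ and a finite-letter function $R(\theta)$ such that $C_B(\widetilde W_\theta)\le R(\theta)$, with equality exactly on $K$. Consequently, for some fixed alphabets and costs, $C_B$ has no finite-letter formula.*

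*Proof.* Take the family $W_\theta$ just constructed. Let $\pi_{\min}=\min_j\pi_j$, and fix an integer $h\ge2N+1+3/\pi_{\min}$.

For each $j$ with $e_j>0$, the new channel has a *class* of inputs $(j,x,z')$, where $x$ is an input of $W_\theta$ and $z'\in\{0,1\}^{hj}$. The cost is $e_j-Bg(x)/N$. The output consists of the flag $j$, an output of $W_\theta$ on input $x$, and a string of $hr$ bits formed by $z'$ followed by fair coins. There is also one silent input of cost zero, which gives flag $1$ and uniform values for the other components.

Set $R_j=C^*+hj$ if $e_j>0$, and $R_j=0$ otherwise. Define

$$R(\theta)=\sum_j\pi_jR_j.$$

This is a finite-letter function, since $C^*$ is a finite sum of divergences between laws that are polynomial in $\theta$. Let $\widetilde Q$ be the output law under which the flag has law $\pi$ and the other components are independent and uniform.

Let $A_i$ be the index of the arrival at time $i$, and $\hat A_i$ the output flag. Call time $i$ *regular* if the input has class $A_i$, or if $E_i=0$ and the input is silent. At regular times, $\hat A_i=A_i$.

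Since $\Delta>2B$, no class above $A_i$ is affordable. At an irregular time, the input is therefore silent or of a lower class, and it leaves the battery full. In particular, the scaled level $s_i=NS_i/B$ is always an integer.

*Achievability.* Suppose that $\theta\in K$, and keep every time regular. The flags reveal the arrivals to the receiver. Along the times with $E_i>0$, the scaled battery evolves exactly as in the constant-arrival system with a one-unit battery. Use a code of rate approaching $C^*$ on those times, and send the strings $z'$ uncoded. By the law of large numbers, every rate below $R(\theta)$ is achievable.

*Converse.* Let $D_i$ be the divergence from uniform of the output components other than the flag, given the input at time $i$. At a regular time with scaled overflow $o_i$, (6) gives

$$D_i=R_{A_i}-\lambda(s_i-s_{i-1})-\lambda o_i.$$

At an irregular time,

$$D_i\le R_{A_i}-h+N\le R_{A_i}-\lambda(s_i-s_{i-1})-(h-2N).$$

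Let $M$ be the message. Given $(M,\hat A^{i-1})$, let $q_i$ be the conditional law of $\hat A_i$, and $\rho_i$ the conditional probability that time $i$ is irregular. By causality, $A_i$ is independent of $(M,\hat A^{i-1})$, so $\|q_i-\pi\|_1\le2\rho_i$. It follows that

$$D(q_i\|\pi)\le\frac1{\ln 2}\sum_j\frac{(q_i(j)-\pi_j)^2}{\pi_j}\le\frac{3\rho_i}{\pi_{\min}}.$$

Apply the chain rule to the flags first, and use convexity of divergence for the remaining components. This gives

$$I(M;Y^n)+D(P_{Y^n}\|\widetilde Q^n)\le\sum_{i=1}^n\mathbb E\big[D(q_i\|\pi)+D_i\big].$$

Let $V_n$ count the times that are irregular or have an overflow. The level differences sum to $s_n\ge0$, so our choice of $h$ yields

$$I(M;Y^n)\le nR(\theta)-\lambda\,\mathbb EV_n-D(P_{Y^n}\|\widetilde Q^n).\tag{11}$$

Hence $C_B\le R(\theta)$.

Suppose that equality holds. The window argument following (8) gives, for each $m$, an input law with output $\widetilde Q^m$. It is supported on words that can be sent in a window with only regular times and no overflow. Condition this law on all $m$ flags being $r$, an event of probability $\pi_r^m>0$. The inputs then have class $r$, their symbol words are $1$-lossless, and their outputs through $W_\theta$ are uniform. The symbol system is therefore $1$-balanceable, so $\theta\in K$.

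The last assertion follows from Wilkie's theorem, as in Corollary 1. ∎

## VIII. Conclusion

We showed that the unlimited-battery capacity formula has no finite-letter counterpart valid for all discrete memoryless channels with a finite battery. For constant unit arrivals and polynomial families with rational costs, the sets on which a one-unit battery causes no loss are exactly the effectively closed sets. The capacity can thus be approximated to any precision, although the sufficiency of a given battery cannot be decided. The absence of a general formula extends to all nonzero, finitely supported i.i.d. arrival laws when the battery is small enough.

Our construction uses many fractional costs and linear dependencies among output laws. It remains open whether the same behavior occurs with binary costs, with feedback, or on the scalar Gaussian channel, whose output law determines its input law.
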